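# Resampling, Refitting and Cutting: Sharp Refit-Size Thresholds for Training and Evaluating Black-Box Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regression with $n$ observations when the model class is accessible only through a least-squares solver that accepts at most $m=n^\beta$ points. We consider two tasks: training an accurate predictor, and estimating the excess risk of an arbitrary predictor from the data it was trained on. For classes with entropy of order $\varepsilon^{-p}$, we determine the minimax error of both tasks, up to logarithmic factors, for every $p>0$ and $0<\beta<1$.

For convex classes and polynomially many refits, the error is
$$n^{-2/(2+p)}+m^{-\max\{1/p,\;2/p-1\}}.$$
Let $k_n=n^{p/(2+p)}$ be the effective dimension. Small refits therefore match full-scale training exactly when $m\gtrsim k_n^2$ for $1\le p<2$, and when $m\gtrsim k_n^{2/(2-p)}$ for $p\le1$. With unlimited refits, the threshold drops to $k_n$. Without convexity, polynomially many refits are no better in the worst case than one refit on $m$ observations. The upper bounds require no assumption on the covariate distribution or dimension. The analysis uses cutting planes, boosting, a leave-one-out argument for refits on random signs, and compressed sensing.

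## 1 Introduction

A large model is often trained once, on all available data. Whoever evaluates it has no held-out labels and cannot repeat the training. The evaluator may, however, be able to run the training code on much smaller datasets. Hu and Simchi-Levi (2026) formalized this situation by allowing refits on at most $n^\beta$ points, with the aim of approximating the behavior of full-scale retraining.

Their model leaves a basic question open: **how large must $\beta$ be for small refits to do the statistical work of a full-scale fit?** Their guarantees are expressed through noise complexities of the subsamples, and they do not say whether any loss relative to the full sample is necessary.

Those guarantees also assume that the evaluated predictor is an exact empirical risk minimizer on all $n$ points. An evaluator restricted to small refits has no direct way to check this. We drop the assumption, so the predictor may have been produced in any way.

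**Our Contributions.** We answer the question for classes with polynomial entropy. Write $k_n=n^{p/(2+p)}$, so that the full-sample minimax rate is $k_n/n=n^{-2/(2+p)}$. Theorem 10 gives the following rates for both training and evaluation, with matching upper and lower bounds up to logarithmic factors.

| Class | Number of refits | Minimax error | Size needed for the full-sample rate ($p<2$) |
|---|---|---|---|
| convex, $p\le1$ | polynomial | $k_n/n+m^{1-2/p}$ | $k_n^{2/(2-p)}$ |
| convex, $p\ge1$ | polynomial | $k_n/n+m^{-1/p}$ | $k_n^{2}$ |
| arbitrary | polynomial | $m^{-\min\{1/p,\,2/(2+p)\}}$ | no $\beta<1$ suffices |
| convex or arbitrary | unlimited | $k_n/n+m^{-2/p}$ | $k_n$ |

In particular, every convex class with $p<2$ can be trained at the full-sample rate by polynomially many refits of polynomially smaller size. Take $p=1$, the exponent of Lipschitz functions on an interval. Size $n^{1/3}$ is necessary and sufficient with unlimited refits, and size $n^{2/3}$ is necessary and sufficient with polynomially many. Between these two exponents, $\exp(n^{\Omega(1)})$ refits are required.

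### 1.1 Literature Review

Wild refitting was introduced by Wainwright (2025) and extended to other losses by Hu and Simchi-Levi (2025a,b). These methods bound the excess risk using full-scale refits. Hu and Simchi-Levi (2026) replaced them by refits on subsamples and introduced the size constraint studied here. Luo and Barber (2024) and Talwar (2026) prove limits on black-box evaluation in other access models, where the size of a refit is not the resource of interest.

With entropy $\varepsilon^{-p}$, the minimax rate is $n^{-2/(2+p)}$ (Yang and Barron, 1999), and least squares attains it for $p<2$ (Birgé and Massart, 1993). For kernel regression, small fits can be combined by averaging (Zhang, Duchi and Wainwright, 2015) or by exchanging pseudo-labels (Predd, Kulkarni and Poor, 2009; Afonin and Karimireddy, 2021). Those analyses use the linear structure of the estimator. Daskalakis and Golowich (2024) restrict what an empirical risk minimization oracle returns, whereas we restrict what it accepts. We know of no earlier minimax rates for a size-limited least-squares oracle over general classes.

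Several ingredients are borrowed.

- Algorithm 1 combines outer approximation by cuts (Kelley, 1960), iterative reweighting (Clarkson, 1995) and median boosting (Kégl, 2003; Hanneke, Kontorovich and Sadigurschi, 2019).
- Convex geometry relates entropy to approximation by subspaces (Pisier, 1989). Algorithm 2 finds such a subspace using small refits. Its use of random labels is related in spirit to learning by refutation (Vadhan, 2017; Kothari and Livni, 2018).
- Our procedure with unlimited refits enumerates labelings, as in Hopkins, Kane, Lovett and Mahajan (2022).
- Hiding a solution from an oracle is a standard lower-bound strategy (Nemirovski and Yudin, 1983). The difficulty here is to hide it from every small query within a convex class of low entropy.

**Paper Structure.** Section 2 describes the model and Section 3 the algorithms. Sections 4 and 5 bound the empirical and population excess risks. Section 6 gives the lower bounds and the main theorem. All proofs are in the appendices.

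**Notations.** We write $|u|$ and $u\cdot h$ for the Euclidean norm and inner product. Where convenient, a function is identified with its vector of values at $x_1,\dots,x_n$. We set $\langle u,h\rangle_{\mathcal D}=u\cdot h/n$ and $\|h\|_{\mathcal D}^2=|h|^2/n$. For a tuple $I=(i_1,\dots,i_m)$, let $h_I=(h_{i_1},\dots,h_{i_m})$. Euclidean projection onto a closed convex set $K$ is $\Pi_K$. The letter $C$ denotes absolute constants. The symbols $\lessapprox$, $\gtrapprox$ and $\approx$ hide powers of $\log n$ and constants depending on fixed parameters. Throughout, $n$ is sufficiently large in terms of those parameters, and all maps and suprema are assumed measurable.

## 2 Model Setup: Least Squares with Size-Limited Refits

We observe i.i.d. data $\mathcal D=\{(x_i,y_i)\}_{i=1}^n$ with
$$y_i=f^*(x_i)+w_i,\qquad \mathbb E[w_i\mid x_i]=0,\qquad |w_i|\le2 .$$
The covariates have an arbitrary law $\nu$ on an arbitrary space $\mathcal X$. The function $f^*$ belongs to an unknown class $\mathcal F\subset[-1,1]^{\mathcal X}$. The population and empirical excess risks are
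$$\mathcal E(f)=\|f-f^*\|_{L^2(\nu)}^2,\qquad \mathcal E_{\mathcal D}(f)=\|f-f^*\|_{\mathcal D}^2 .$$

**Assumption 1.** The class is accessible only through a map $\mathtt{Alg}$. Given a list of at most $m=\lfloor n^\beta\rfloor$ pairs $(\xi_j,z_j)\in\mathcal X\times\mathbb R$, with $0<\beta<1$, it returns a minimizer of $\sum_j(z_j-f(\xi_j))^2$ over $\mathcal F$. Repeated points are allowed, and ties are broken by an arbitrary fixed rule.

Let $H(\varepsilon)$ be the logarithm of the $\varepsilon$-covering number of $\mathcal F$ in the maximum norm on $2n$ points, maximized over the points. Centers need not belong to $\mathcal F$. After clipping, they take values in $[-1,1]$.

**Assumption 2.** For some $p>0$ and $A\ge1$, we have $H(\varepsilon)\le A\varepsilon^{-p}$ for all $\varepsilon>0$.

Hölder balls of smoothness $\alpha$ on $[0,1]^d$ satisfy this with $p=d/\alpha$. Continuity is not required. Bounded univariate classes with Fourier decay $|k|^{-v}$, as in Hu and Simchi-Levi (2026), are covered when $v>1$. For $v<1$, the full Fourier ball interpolates arbitrary labels, so the fitted values of a refit carry no information.

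A *procedure* sees $\mathcal D$, knows $p$ and $A$, may randomize, and makes at most $Q$ adaptive calls to $\mathtt{Alg}$. We consider two tasks.

- **Training.** Output a function $g$. The risk is $\mathbb E\,\mathcal E(g)$.
- **Evaluation.** Given also a predictor $\breve f$, produced from $\mathcal D$ by an unknown and possibly randomized rule, output a number $e$. The risk is $\mathbb E\big(e-\sqrt{\mathcal E_{\mathcal D}(\breve f)}\big)^2$.

For either task, let $\mathfrak R_{\rm all}(Q)$ be the minimax risk over all classes, solvers, distributions and rules satisfying these assumptions. Let $\mathfrak R_{\rm cvx}(Q)$ be its restriction to convex classes. Every statement about these quantities applies to both tasks.

Any trained $g$ gives the evaluator $e=\|\breve f-g\|_{\mathcal D}$. By the triangle inequality, simultaneously for all $\breve f$,
$$\big(e-\sqrt{\mathcal E_{\mathcal D}(\breve f)}\big)^2\le\mathcal E_{\mathcal D}(g).\tag{1}$$
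Likewise, $\|\breve f-g\|_{L^2(\nu)}$ involves no labels and estimates $\sqrt{\mathcal E(\breve f)}$ with squared error at most $\mathcal E(g)$.

## 3 Algorithm: Resampling, Refitting and Cutting

In this section and the next, $\mathcal F$ is convex. Fix a tolerance $t$ such that
$$1/n\le t\le2^{-10},\qquad H(t)\le m/1024 .\tag{2}$$
Under Assumption 2, we take $t=\max\{(1024A/m)^{1/p},1/n\}$. Let $T$ be the smallest odd integer with $T\ge9\log n$.

The first algorithm maintains a polyhedron containing the class and projects a target vector onto it. It then tries to reproduce this projection by small refits. A failed attempt supplies a new valid inequality.

**Algorithm 1 (approximate full-scale fit).** The input is $v\in\mathbb R^n$ with $\|v\|_{\mathcal D}\le3$.

1. Set $P=[-1,1]^n$.
2. Set $z=\Pi_P(v)$ and $\omega_1=\dots=\omega_n=1$.
3. For $k=1,\dots,T$:
   - Draw $i_1,\dots,i_m$ independently from the distribution $q\propto\omega$.
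   - Compute $g_k=\mathtt{Alg}\big((x_{i_j},z_{i_j})_{j\le m}\big)$ and the residuals $r_j=z_{i_j}-g_k(x_{i_j})$.
   - If $\max_j|r_j|>t$, intersect $P$ with $\{h:\sum_jr_j(h_{i_j}-g_k(x_{i_j}))\le0\}$ and return to Step 2.
   - Otherwise, double $\omega_i$ for every $i$ with $|g_k(x_i)-z_i|>3t$.
4. Output the pointwise median $g=\operatorname{med}(g_1,\dots,g_T)$.

Running Algorithm 1 with $v=y$ is optimal for $p\ge1$. For $p<1$, we first reduce the noise by projecting $y$ onto a subspace. The subspace is learned from refits on random signs.

Put $s=1024t$. For $I\in[n]^m$, let $K_I=\{f_I:f\in\mathcal F\}$. Every point of $\mathbb R^m$ has a nearest point in $K_I$ by Assumption 1. Thus $K_I$ is compact and convex, and one call to $\mathtt{Alg}$ computes $\Pi_{K_I}$.

Given $\sigma\in\{\pm1\}^m$, start from $\alpha=\alpha'=0$ and repeat the following update $J=\lceil1024/s^4\rceil$ times:
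$$r=s\sigma-\alpha+\alpha',\qquad(\alpha,\alpha')\leftarrow\big(\Pi_{K_I}(\alpha+r/2),\ \Pi_{K_I}(\alpha'-r/2)\big).\tag{3}$$
Let $u(I,\sigma)=s\sigma-\alpha+\alpha'$ be the final residual. With fresh independent uniform sign vectors $\sigma^1,\dots,\sigma^m$, define
$$\lambda(I)=\frac1{sm}\sum_{l=1}^m\sigma^l_m\,u(I,\sigma^l)\in\mathbb R^m .\tag{4}$$
We will show that $\lambda(I)\cdot h_I$ is small for $h\in\mathcal F-\mathcal F$. When $\lambda_m$ is not small, this predicts the last coordinate of $h_I$ linearly from the others.

**Algorithm 2 (subspace from sign refits).**

1. Set $U=[n]$.
2. Repeat $\lceil\log n\rceil$ times, stopping if $U$ is empty:
   - Draw $i_1,\dots,i_{m-1}$ independently and uniformly from $U$.
   - For each $i\in U$, compute $\lambda=\lambda(i_1,\dots,i_{m-1},i)$. If $\lambda_m\ge1/2$, define $(\Lambda h)_i=-\sum_{j<m}\lambda_jh_{i_j}/\lambda_m$ and remove $i$ from $U$.
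3. Define $(\Lambda h)_i=h_i$ for the remaining $i\in U$. This completes a linear map $\Lambda$ on $\mathbb R^n$.
4. Output $V=\operatorname{range}(\Lambda)+\operatorname{span}(f_0)$, where $f_0=\mathtt{Alg}((x_1,0))$.

**The full procedure.** If $mt\ge1$, set $V=\mathbb R^n$. Otherwise obtain $V$ from Algorithm 2. Then run Algorithm 1 on $v=\Pi_Vy$. Apart from the refits, this uses only linear algebra and convex quadratic programs of polynomial size.

## 4 Bounding the Empirical Excess Risk

**Roadmap.** Lemmas 1 and 2 show that Algorithm 1 stops and reproduces its last projection. Lemmas 3 and 4 control the learned subspace. Theorem 5 combines them.

### 4.1 Guarantees for the Two Algorithms

Given $z\in\mathbb R^n$ and a distribution $q$ on $[n]$, call a tuple $I$ *representative at tolerance $t'$* if, for every $f\in\mathcal F$,
$$\|f_I-z_I\|_\infty\le t'\quad\Longrightarrow\quad q\{i:|f(x_i)-z_i|>3t'\}\le1/4 .$$

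**Lemma 1.** Let $\mathcal F$ be any class, and suppose $H(t')\le m/1024$.

(a) A tuple drawn from $q^{\otimes m}$ is representative with probability at least $1-e^{-m/4}$.

(b) Start from unit weights. Suppose that in each round $k\le T$, the set $\{i:|g_k(x_i)-z_i|>3t'\}$ carries at most a quarter of the current weight, and its weights are then doubled. Then $\operatorname{med}(g_1,\dots,g_T)$ is within $3t'$ of $z$ at all $n$ points.

**Lemma 2.** Algorithm 1 makes at most $T(16n^4+1)$ calls, and its last projection satisfies $(v-z)\cdot(f^*-z)\le0$. With probability at least $1-1/n$, its output satisfies $\max_i|g(x_i)-z_i|\le3t$.

The next lemma is the key to the regime $p<1$.

**Lemma 3.** Let the entries of $I$ be i.i.d. from any distribution on $[n]$, and fix $h\in\mathcal F-\mathcal F$. Conditionally on the covariates,
$$\mathbb P\big(\lambda_m(I)<1/2\big)\le1/4,\qquad\mathbb E\big(\lambda(I)\cdot h_I\big)^2\le s^2m/2 .$$

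**Lemma 4.** Algorithm 2 does not use the responses and makes at most $2n^6\lceil\log n\rceil+1$ calls. Its output satisfies
$$\mathbb E\dim V\le m\lceil\log n\rceil,\qquad\mathbb E\|f^*-\Pi_Vf^*\|_{\mathcal D}^2\le3s^2m .$$

### 4.2 The Risk Bound

The usual entropy bound for full-scale least squares is
$$\psi_n=\frac1n+\inf_{0<\delta\le\varepsilon}\Big\{\varepsilon^2+\frac{H(\varepsilon)}n+\delta+\frac1{\sqrt n}\int_\delta^\varepsilon\sqrt{H(u)}\,du\Big\}.$$
Under Assumption 2, the choices $\varepsilon=n^{-1/(2+p)}$ and $\delta=n^{-1/p}$ give
$$\psi_n\lessapprox n^{-2/(2+p)}+n^{-1/p}.\tag{5}$$

**Theorem 5.** Let $\mathcal F$ be any convex class, and suppose Assumption 1 and (2) hold. The full procedure makes at most $n^7$ calls, and
$$\mathbb E\,\mathcal E_{\mathcal D}(g)\le C\big(\psi_n\log n+\min\{t,\,mt^2\}\big).$$

**Proof Sketch of Theorem 5.** The vector $z$ satisfies the basic inequality of a least-squares fit, because $f^*\in P$. It is also within $3t$ of a median of $T$ members of $\mathcal F$, and such medians have entropy at most $TH$. Replacing $z$ by the median costs $t$ times the norm of the noise in $v$. This cost is of order $t$ when $v=y$. Projection onto the learned subspace lowers it to $t\sqrt{m\log n/n}$ and adds a squared bias of order $mt^2$.

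**Explanation of Theorem 5.** The first term is the full-scale bound, up to one logarithm. The second is the entire cost of the size limit. It depends only on the scale $t$ at which the entropy becomes comparable to $m$. Assumption 2 is not needed. For example, if $H(\varepsilon)\le d\log(3/\varepsilon)$ for $\varepsilon\le1$, the second term is at most $1/n$ once $m\ge Cd\log n$.

## 5 Statistical Guarantee on the Population Excess Risk

The output $g$ is a function on all of $\mathcal X$ and lies in a fixed class of small entropy. The empirical bound therefore transfers to every covariate distribution.

**Theorem 6.** Under the conditions of Theorem 5,
$$\mathbb E\,\mathcal E(g)\le C\big(\psi_n\log n+\min\{t,\,mt^2\}\big).$$

The other two rows of the table need only simpler procedures.

**Proposition 7.** Let $\mathcal F$ be any class satisfying Assumptions 1 and 2.

(a) One refit on the first $m$ observations satisfies $\mathbb E[\mathcal E(g)+\mathcal E_{\mathcal D}(g)]\lessapprox m^{-\min\{1/p,\,2/(2+p)\}}$.

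(b) A procedure with $n^{O(m)}$ refits satisfies $\mathbb E[\mathcal E(g)+\mathcal E_{\mathcal D}(g)]\lessapprox n^{-2/(2+p)}+m^{-2/p}$.

## 6 Lower Bounds and the Critical Refit Size

The following bounds allow adaptive queries at arbitrary points with arbitrary real labels, and unlimited computation between queries. They hold with $A=1$ and with noise independent of the covariates. The hidden factors do not depend on $Q$.

**Theorem 8.** For every $1\le Q\le\infty$,
$$\mathfrak R_{\rm cvx}(Q)\gtrapprox n^{-2/(2+p)}+m^{-2/p}+\min\Big\{m^{-1/p},\ \frac{m^{-(2/p-1)_+}}{\log(10Q)}\Big\}.$$

**Theorem 9.** For every $1\le Q<\infty$,
$$\mathfrak R_{\rm all}(Q)\gtrapprox\min\big\{m^{-2/(2+p)},\ (\log(10Q))^{-2/p}\big\}.$$

**Proof Sketch of Theorem 8.** Take $f^*=a\chi$, where $\chi$ is a random sign function. We surround zero by a convex set of decoys, from which the solver answers whenever it can. A query with residual vector $u$ exposes $f^*$ only if $f^*$ correlates with $u$ better than every decoy does.

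Given the data, each sign has bias of order $a$. Up to logarithms, $u\cdot f^*$ is therefore at most $a^2\|u\|_1+a|u|$. A compressed sensing matrix supplies decoys, within the entropy budget, whose correlation with every $m$-sparse $u$ is at least $m^{-1/p}\|u\|_1+m^{-(1/p-1/2)_+}|u|$. Comparing the two pairs of terms gives the two exponents, which cross at $p=1$.

Combining the upper and lower bounds gives the main result.

**Theorem 10.** Fix $p>0$, $A\ge1$, $0<\beta<1$ and $c\ge7$. For both training and evaluation,
$$\mathfrak R_{\rm cvx}(n^c)\approx n^{-2/(2+p)}+m^{-\max\{1/p,\;2/p-1\}},$$
$$\mathfrak R_{\rm all}(n^c)\approx\mathfrak R_{\rm all}(1)\approx m^{-\min\{1/p,\;2/(2+p)\}},$$
$$\mathfrak R_{\rm cvx}(\infty)\approx\mathfrak R_{\rm all}(\infty)\approx n^{-2/(2+p)}+m^{-2/p}.$$
In particular, for convex classes with $p<2$, polynomially many refits attain the full-sample rate, up to logarithmic factors, if and only if
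$$\beta\ge\beta^*(p):=\begin{cases}\dfrac{2p}{4-p^2},&0<p\le1,\\[2mm]\dfrac{2p}{2+p},&1\le p<2.\end{cases}$$
For $p/(2+p)\le\beta<\beta^*(p)$, this rate is attainable but requires $\exp(n^{\Omega(1)})$ refits. For $\beta<p/(2+p)$, it is unattainable.

*Proof.* The upper bounds follow from Theorems 5 and 6, Proposition 7, (1) and (5). The term $n^{-1/p}$ in (5) is at most $n^{-2/(2+p)}$ when $p\le2$, and at most $m^{-1/p}$ when $p>2$. The lower bounds follow from Theorems 8 and 9 and from $\mathfrak R_{\rm all}\ge\mathfrak R_{\rm cvx}$. Comparing exponents gives the thresholds. If $\beta<\beta^*(p)$, there is $\gamma>0$ such that the last term in Theorem 8 exceeds $n^{-2/(2+p)+\gamma}$ whenever $\log(10Q)\le n^\gamma$. ∎

## 7 Discussion

Small refits can replace a full-scale fit for convex classes with $p<2$. With polynomially many calls, the necessary size is a power of the effective dimension strictly larger than one.

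The results have several limitations. First, they settle the size of each refit and do not show a saving in total computation. The bound $n^7$ is not optimized, and the least sufficient polynomial is open. So is the sharpness of Theorem 8 between polynomial and unlimited budgets. Second, the lower bounds are worst-case over classes and tie-breaking rules, so a particular solver may reveal more. Third, the evaluation lower bounds concern an arbitrary $\breve f$. They do not apply when $\breve f$ is promised to be the exact full-sample minimizer. Finally, we assume a well-specified model and exact small refits.

## Appendix A Mathematical Tools

We use three published results.

**Fact A.1** (Beck and Teboulle, 2009, Theorem 3.1). Consider a convex function with $L$-Lipschitz gradient and a minimizer $\theta^*$ over a closed convex set. After $J$ projected gradient steps of length $1/L$ from any point $\theta_0$, the optimality gap is at most $L|\theta_0-\theta^*|^2/(2J)$.

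**Fact A.2** (Baraniuk et al., 2008; Candès, 2008). For $2m\le N$, there are $d\le Cm\log N$ and $\Phi\in\{\pm d^{-1/2}\}^{d\times N}$ such that $\frac23|u|^2\le|\Phi u|^2\le\frac43|u|^2$ for all $2m$-sparse $u$. For any such matrix, every $m$-sparse $u$ minimizes the $\ell_1$ norm on $u+\ker\Phi$.

**Fact A.3** (dual Sudakov inequality; Ledoux and Talagrand, 1991, Section 3.3). For any seminorm $\|\cdot\|$ on $\mathbb R^d$, the Euclidean unit ball can be covered by at most $\exp(C(\mathbb E\|\gamma\|)^2/\varepsilon^2)$ seminorm balls of radius $\varepsilon$. Here $\gamma$ is a standard Gaussian vector.

We also use a consequence of Jensen's inequality. If $\kappa>0$ and $\mathbb Ee^{\kappa X_j}\le1$ for $j\le M$, then
$$\mathbb E\max_jX_j\le\kappa^{-1}\log M.\tag{6}$$

The next lemma is a standard offset bound (compare Liang, Rakhlin and Sridharan, 2015).

**Lemma A.4.** Let $\mathcal G\subset[-1,1]^{\mathcal X}$ have entropy at most $T'H$, in the sense of Section 2, where $T'\ge1$.

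(a) Fix the covariates. Suppose $\|\zeta\|_{\mathcal D}\le2$ and $\mathbb Ee^{\theta\cdot\zeta}\le e^{2|\theta|^2}$ for all $\theta\in\mathbb R^n$. Then
$$\mathbb E\sup_{g\in\mathcal G}\{8\langle\zeta,g-f^*\rangle_{\mathcal D}-\mathcal E_{\mathcal D}(g)\}\le CT'\psi_n .$$
For a finite class, the left side is also at most $256\log|\mathcal G|/n$.

(b) For every $\varepsilon>0$,
$$\mathbb E\sup_{g\in\mathcal G}\{\mathcal E(g)-12\,\mathcal E_{\mathcal D}(g)\}\le14\varepsilon^2+16T'H(\varepsilon)/n .$$

*Proof.* (a) For fixed $h$, the variable $8\zeta\cdot h-|h|^2/2$ satisfies the condition of (6) with $\kappa=1/256$. This proves the finite case.

In general, let $\varepsilon_j=2^{-j}\varepsilon$. Let $j_0$ be the last index with $\varepsilon_{j_0}\ge2\delta$, or zero if there is none. Let $g^{(j)}$ be a center for $g$ in a minimal $\varepsilon_j$-cover. Since $\mathcal E_{\mathcal D}(g)\ge\|g^{(0)}-f^*\|_{\mathcal D}^2/2-\varepsilon^2$, the coarsest level contributes at most $\varepsilon^2+256T'H(\varepsilon)/n$.

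The increment $g^{(j)}-g^{(j-1)}$ has empirical norm at most $3\varepsilon_j$ and takes at most $e^{2T'H(\varepsilon_j)}$ values. It contributes at most $C\varepsilon_j\sqrt{T'H(\varepsilon_j)/n}$. The sum over $1\le j\le j_0$ is at most $C\sqrt{T'/n}\int_\delta^\varepsilon\sqrt H$. The remainder $g-g^{(j_0)}$ contributes at most $64\delta$.

(b) By Jensen's inequality, we may replace $\mathcal E(g)$ by its empirical version on an independent sample $x_1',\dots,x_n'$. Take an $\varepsilon$-cover on the $2n$ points. For a center $\bar g$, let $b_i,b_i'\in[0,4]$ be the values of $(\bar g-f^*)^2$ at $x_i,x_i'$. The resulting difference is at most
$$14\varepsilon^2+\frac1n\sum_i\big[4(b_i'-b_i)-2(b_i+b_i')\big].$$
Swapping each pair $(x_i,x_i')$ at random attaches independent signs to the terms $b_i'-b_i$. Since $(b_i'-b_i)^2\le4(b_i+b_i')$, the sum satisfies the condition of (6) with $\kappa=1/16$. ∎

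Let $\mathcal M$ be the class of pointwise medians of $T$ members of $\mathcal F$. It contains $\mathcal F$. The median is 1-Lipschitz in the maximum norm, so $\mathcal M$ has entropy at most $TH$.

## Appendix B Proofs in Section 4

**Proof of Lemma 1.** (a) Take a minimal $t'$-cover of $\mathcal F$ on the sample. Call a center $\bar f$ *far* if $q\{|\bar f-z|>2t'\}>1/4$. The probability that some far center is within $2t'$ of $z$ on all of $I$ is at most $e^{H(t')}(3/4)^m\le e^{-m/4}$.

Outside this event, any $f$ with $\|f_I-z_I\|_\infty\le t'$ has a center that is not far. Moreover, $|f-z|\le3t'$ wherever this center is within $2t'$ of $z$.

(b) The final total weight is at most $n(5/4)^T<2^{T/2}$. Hence each weight is doubled fewer than $T/2$ times. At each sample point, a strict majority of the $g_k$ are therefore within $3t'$ of $z$. ∎

**Proof of Lemma 2.** By first-order optimality over the convex class,
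$$\sum_jr_j\big(f(x_{i_j})-g_k(x_{i_j})\big)\le0\qquad\text{for all }f\in\mathcal F.$$
Thus $P$ always contains $f^*$. The projection property gives $(v-z)\cdot(f^*-z)\le0$.

A cut has normal $u=\sum_jr_j\mathbf e_{i_j}$, with $|u|\le\sqrt m|r|$, and $z$ violates it by $|r|^2$. The next projection $z'$ therefore satisfies $|z'-z|\ge|r|/\sqrt m>t/\sqrt m$. Since $z'$ lies in the previous polyhedron,
$$|v-z'|^2\ge|v-z|^2+|z'-z|^2\ge|v-z|^2+t^2/m .$$
We always have $|v-z|^2\le16n$. There are thus at most $16nm/t^2\le16n^4$ cuts, which gives the number of calls.

Each tuple is drawn afresh given $z$ and $q$. By Lemma 1(a), all tuples are representative except with probability $T(16n^4+1)e^{-m/4}\le1/n$. On that event, Lemma 1(b) applies to the final $T$ refits. ∎

**Proof of Lemma 3.** Let $\Delta=K_I-K_I$. This set is symmetric, compact and convex, and its elements have norm at most $2\sqrt m$. Write $\pi=\Pi_\Delta(s\sigma)$ and $\tilde\pi=s\sigma-u(I,\sigma)$.

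*Step 1: the iteration approximates $\pi$.* Iteration (3) is projected gradient descent for $\frac12|s\sigma-\alpha+\alpha'|^2$ on $K_I\times K_I$, with $L=2$. By Fact A.1, its optimality gap is at most $2m/J$. The projection inequality bounds $|\tilde\pi-\pi|^2$ by twice this gap. Hence
$$|\tilde\pi-\pi|\le s^2\sqrt m/16.\tag{7}$$

*Step 2: the residual is nearly orthogonal to $\Delta$.* For every $h'\in\Delta$,
$$(s\sigma-\pi)\cdot h'\le(s\sigma-\pi)\cdot\pi\le s\sqrt m|\pi|-|\pi|^2\le s^2m/4 .$$
By symmetry of $\Delta$ and (7),
$$|u(I,\sigma)\cdot h'|\le\Gamma:=s^2m/2 .\tag{8}$$

*Step 3: the class fits little of the sign vector.* Since $0\in\Delta$, we have $|\pi|^2\le s\sigma\cdot\pi$. The set $\Delta$ has a $2t$-cover $\mathcal C$ in the maximum norm with $\log|\mathcal C|\le2H(t)$. A center $c$ for $\pi$ satisfies $s\sigma\cdot\pi\le s\sigma\cdot c+2stm$ and $|c|^2/4\le|\pi|^2/2+2t^2m$. Therefore
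$$|\pi|^2/2\le\max_{c\in\mathcal C}\{s\sigma\cdot c-|c|^2/4\}+2stm+2t^2m .$$
Apply (6) with $\kappa=1/(2s^2)$, and use (2) and $s=1024t$:
$$\mathbb E_\sigma|\pi|^2\le8s^2H(t)+4stm+4t^2m\le s^2m/64 .$$
Together with (7) and $s\le1$, this gives $\mathbb E_\sigma|\tilde\pi|^2\le s^2m/16$.

*Step 4: exchangeability.* Projections onto $K_I$ are unique, so (3) does not depend on tie-breaking. Applying the same permutation to $I$ and $\sigma$ thus permutes $u$ and $\tilde\pi$ in the same way. In particular, $\mathbb E\tilde\pi_m^2=\mathbb E|\tilde\pi|^2/m$.

By (4), $1-\lambda_m$ is an average of copies of $\sigma_m\tilde\pi_m/s$. Hence $\mathbb E(1-\lambda_m)^2\le1/16$, and Markov's inequality gives the first claim.

For the second, let $G(I,\sigma)=u(I,\sigma)\cdot h_I$ and $c_j(I)=\mathbb E_\sigma[\sigma_jG(I,\sigma)]$. Bessel's inequality and (8) give $\sum_jc_j(I)^2\le\Gamma^2$. By exchangeability, $\mathbb Ec_m(I)^2\le\Gamma^2/m$.

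Given $I$, the variable $s\lambda\cdot h_I$ is an average of $m$ independent variables with mean $c_m(I)$ and absolute value at most $\Gamma$. Consequently,
$$\mathbb E(\lambda\cdot h_I)^2\le\frac{\mathbb Ec_m(I)^2+\Gamma^2/m}{s^2}\le\frac{2\Gamma^2}{s^2m}=\frac{s^2m}2 .\qquad∎$$

**Proof of Lemma 4.** Each vector $\lambda$ needs $2mJ\le2n^5$ calls, which gives the count.

Put $h=f^*-f_0$, and condition on the set $U$ at the start of a round. If $i$ is uniform on $U$, the tuple $I=(i_1,\dots,i_{m-1},i)$ has i.i.d. entries. By Lemma 3, the expected number of surviving indices is at most $|U|/4$. An index removed in this round satisfies
$$(h_i-(\Lambda h)_i)^2=(\lambda\cdot h_I)^2/\lambda_m^2\le4(\lambda\cdot h_I)^2 .$$
The expected sum of these errors is thus at most $2s^2m|U|$.

The expected sizes of $U$ sum to at most $4n/3$ over all rounds. Hence $\mathbb E\|h-\Lambda h\|_{\mathcal D}^2\le3s^2m$. This bounds the approximation error, because $f_0+\Lambda h\in V$.

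Each round adds at most $m-1$ to the rank of $\Lambda$. In expectation, at most one index remains at the end. Thus $\mathbb E\dim V\le(m-1)\lceil\log n\rceil+2\le m\lceil\log n\rceil$. ∎

**Proof of Theorem 5.** Since $\|\Pi_Vy\|_{\mathcal D}\le3$, Lemmas 2 and 4 bound the number of calls. Write $v-f^*=b+\zeta$, where $b=\Pi_Vf^*-f^*$ and $\zeta=\Pi_Vw$.

Given the covariates, $V$ is independent of the noise. Conditionally on the covariates and $V$, Hoeffding's lemma shows that $\zeta$ satisfies the conditions of Lemma A.4(a). Under the same conditioning, $\mathbb E\|\zeta\|_{\mathcal D}^2\le4\dim V/n$.

On the event of Lemma 2,
$$\|z-f^*\|_{\mathcal D}^2\le\langle b+\zeta,z-f^*\rangle_{\mathcal D}\le\tfrac12\|b\|_{\mathcal D}^2+\tfrac12\|z-f^*\|_{\mathcal D}^2+\langle\zeta,g-f^*\rangle_{\mathcal D}+3t\|\zeta\|_{\mathcal D}.$$
Also $\mathcal E_{\mathcal D}(g)\le2\|z-f^*\|_{\mathcal D}^2+18t^2$. Combine these inequalities, double the result and subtract $\mathcal E_{\mathcal D}(g)$:
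$$\mathcal E_{\mathcal D}(g)\le4\|b\|_{\mathcal D}^2+24t\|\zeta\|_{\mathcal D}+36t^2+\sup_{g'\in\mathcal M}\{8\langle\zeta,g'-f^*\rangle_{\mathcal D}-\mathcal E_{\mathcal D}(g')\}.$$
The supremum is nonnegative, and its expectation is at most $CT\psi_n$. The exceptional event contributes at most $4/n$.

If $V=\mathbb R^n$, then $b=0$ and the remaining terms are at most $Ct$. Otherwise, Lemma 4 bounds their expectation by
$$C\big(mt^2+t\sqrt{m\log n/n}\big)\le C\big(mt^2+\log n/n\big).$$
The procedure uses the first option exactly when $t\le mt^2$. ∎

## Appendix C Proofs in Section 5

**Proof of Theorem 6.** The output always lies in $\mathcal M$. Apply Lemma A.4(b) to $\mathcal M$, optimize over $\varepsilon$, and use Theorem 5. ∎

**Proof of Proposition 7.** (a) On the first $m$ observations, the basic inequality reads $|g-f^*|^2\le2w\cdot(g-f^*)$. Lemma A.4, applied with sample size $m$, bounds both the expected in-sample error and $\mathbb E\,\mathcal E(g)$ by $C\psi_m$. The other $n-m$ covariates are independent of $g$, so the same bound holds for $\mathbb E\,\mathcal E_{\mathcal D}(g)$. Now use (5) with $m$ in place of $n$.

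(b) Take $t$ as in Section 3. Call $\mathtt{Alg}$ on every tuple $I\in[n]^m$ with every label vector in $(t/\sqrt m)\mathbb Z^m\cap[-1,1]^m$. For each $I$, some label vector is within Euclidean distance $t$ of $f^*_I$. The corresponding output is within $2t$ of $f^*$ on $I$.

Apply Lemma 1 with $z=f^*$ and $t'=2t$. By part (a), every $q$ has a representative tuple. By part (b), some median of $T$ outputs is within $6t$ of $f^*$ at all sample points.

Among all medians of $T$ outputs, choose a maximal set $\mathcal G$ whose pairwise maximum distances on the sample exceed $2\varepsilon$. It depends only on the covariates and satisfies $\log|\mathcal G|\le TH(\varepsilon)$. It contains a function $g_0$ within $6t+2\varepsilon$ of $f^*$ on the sample.

Let $g$ minimize the squared loss on $\mathcal D$ over $\mathcal G$, which requires no further calls. Then $\mathcal E_{\mathcal D}(g)\le\mathcal E_{\mathcal D}(g_0)+2\langle w,g-g_0\rangle_{\mathcal D}$, and $\mathbb E\langle w,g_0-f^*\rangle_{\mathcal D}=0$. The finite case of Lemma A.4(a) yields
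$$3\,\mathbb E\,\mathcal E_{\mathcal D}(g)\le4(6t+2\varepsilon)^2+256TH(\varepsilon)/n .$$
Take $\varepsilon=n^{-1/(2+p)}$, and apply Lemma A.4(b) to $\mathcal M$. ∎

## Appendix D Proofs in Section 6

Let $N=n^3$ and $\ell=4\log n$, and let $\nu$ be uniform on $[N]$. The next lemma is common to both lower bounds.

**Lemma D.1.** Let $0<a\le1/4$. Let $\mathcal F_0$ be a class on $[N]$ containing zero, with solver $\mathtt{Alg}_0$. For each $\chi\in\{\pm1\}^N$, let $\mathcal F_\chi\supset\mathcal F_0\cup\{a\chi\}$ be compact. Say that a query $Z$ *exposes* $\chi$ if $\mathtt{Alg}_0(Z)$ is not a least-squares minimizer over $\mathcal F_\chi$.

Suppose that $\mathbb P(Z\text{ exposes }\chi)\le1/(10Q)$ for every fixed query of size at most $m$ and every product law with $\max_x|\mathbb E\chi(x)|\le a\ell$. When $Q=\infty$, suppose that no query exposes any $\chi$. Then, for suitable solvers, both minimax risks over these classes are at least $a^2/8$.

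*Proof.* Let $\mathtt{Alg}_\chi$ agree with $\mathtt{Alg}_0$ on queries that do not expose $\chi$, and return any minimizer otherwise. Draw independently covariates $x_i$, uniform signs $\eta_i$, and variables $w_i$ with density $\varphi(w)\propto e^{-\ell|w|}$ on $[-1,1]$.

At a sampled point $x$, set $\chi(x)=\eta_i$ for the first $i$ with $x_i=x$. Elsewhere use fresh uniform signs. Then $\chi$ is uniform and independent of $(x_i,w_i)_{i\le n}$. Consider two experiments.

- The class is $\mathcal F_0$, the truth is zero, and the responses are $y_i=a\eta_i+w_i$.
- The class is $\mathcal F_\chi$, the truth is $a\chi$, and the responses are $a\chi(x_i)+w_i$.

In both, the noise is centered, independent of the covariate and bounded by $2$. Run the procedure in both with the same random seed, and with $\breve f=0$ for evaluation.

Since $\mathbb P(|w_i|>1/2)\le e^{-\ell/2}=n^{-2}$, with probability at least $1-2/n$ the covariates are distinct and every $|y_i|\le1-a$. On this event, the two datasets coincide.

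Condition on such a dataset and on the seed. All queries in the first experiment are now fixed. The signs $\chi(x)$ are independent. Their odds equal one off the sample, and equal $\varphi(y_i-a)/\varphi(y_i+a)\in[e^{-2a\ell},e^{2a\ell}]$ at $x_i$. Thus each mean is at most $\tanh(a\ell)\le a\ell$ in absolute value.

By a union bound, with conditional probability at least $9/10$ none of these queries exposes $\chi$. By induction over the calls, the two runs then coincide. Overall, the outputs agree with probability at least $1/2$.

The two targets are at distance $a$ in either task. When the outputs agree, the two losses therefore sum to at least $a^2/2$. One of the two risks is at least $a^2/8$. The second risk is an average over $\chi$, so it is at most the worst-case risk. ∎

**Proof of Theorem 8.**

*Step 1: the decoys.* Take $\Phi$ from Fact A.2, and let $S\subset\mathbb R^N$ be its row space. For a small constant $c_0$ depending on $p$, define
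$$W=S\cap[-1,1]^N,\qquad B=\{\Phi^\top\theta:|\theta|\le1\},$$
$$\tau=(c_0/d)^{1/p},\qquad \varrho^2=c_0\tau^{(2-p)_+}/\log N,$$
$$\mathcal F_0=\tau W+\varrho B,\qquad\mathcal F_\chi=\operatorname{conv}(\mathcal F_0\cup\{a\chi\}).$$
Fix any solver $\mathtt{Alg}_0$ for $\mathcal F_0$. The columns of $\Phi$ are unit vectors, so $B\subset W$. All these functions are therefore bounded by one for large $n$.

For $m$-sparse $u$, linear programming duality and Fact A.2 give
$$\max_{f\in W}u\cdot f=\min_{u'\in u+\ker\Phi}\|u'\|_1=\|u\|_1,\qquad\max_{f\in B}u\cdot f=|\Phi u|\ge|u|/2 .$$
Hence
$$\max_{f\in\mathcal F_0}u\cdot f\ge\tau\|u\|_1+\varrho|u|/2 .\tag{9}$$

*Step 2: the entropy.* Apply Fact A.3 to the seminorm $\|\Phi^\top\theta\|_\infty$. The entropy of $\varrho B$ at scale $\varepsilon$ is at most $C\varrho^2\varepsilon^{-2}\log N$. For $\tau\le\varepsilon\le1$, this is at most $Cc_0\varepsilon^{-p}$.

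If $2\tau\le\varepsilon\le1$, an $\varepsilon/2$-cover of $\varrho B$ is an $\varepsilon$-cover of $\mathcal F_0$. If $\varepsilon<2\tau$, first cover $\varrho B$ at scale $\tau$, which covers $\mathcal F_0$ by translates of $2\tau W$. Each translate is a ball in a normed space of dimension at most $d$, so it has an $\varepsilon$-cover of size at most $(6\tau/\varepsilon)^d$. Moreover,
$$d\log(6\tau/\varepsilon)\le(d/p)(6\tau/\varepsilon)^p=(6^pc_0/p)\,\varepsilon^{-p}.$$
In both cases, $\mathcal F_0$ has entropy at most $C_pc_0\varepsilon^{-p}$, where $C_p$ depends only on $p$.

Finally, $\mathcal F_\chi\subset\mathcal F_0+[0,a]\chi$, and the segment has entropy at most $C_p(a/\varepsilon)^p$. Our choices of $a$ tend to zero. For $c_0$ small and $n$ large, all these classes satisfy Assumption 2 with $A=1$.

*Step 3: hiding the truth.* For a query $Z=(\xi_j,z_j)_j$, put $g=\mathtt{Alg}_0(Z)$ and $u=\sum_j(z_j-g(\xi_j))\mathbf e_{\xi_j}$. The vector $u$ is $m$-sparse, and first-order optimality gives $u\cdot g=\max_{\mathcal F_0}u\cdot f$. The same optimality condition holds over $\mathcal F_\chi$ unless $a\,u\cdot\chi>u\cdot g$. By (9), $Z$ exposes $\chi$ only if
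$$a\,u\cdot\chi>\tau\|u\|_1+\varrho|u|/2 .\tag{10}$$

For $a=\tau$, this never happens. Lemma D.1 gives the term $\tau^2\gtrapprox m^{-2/p}$ for every $Q$.

For finite $Q$, we may instead take
$$a^2=\min\Big\{\frac\tau\ell,\ \frac{\varrho^2}{8\log(10Q)}\Big\}.$$
Under any product law allowed in Lemma D.1, Hoeffding's inequality gives
$$u\cdot\chi\le a\ell\|u\|_1+|u|\sqrt{2\log(10Q)}$$
with probability at least $1-1/(10Q)$. This excludes (10). Lemma D.1 now gives the last term of the theorem.

*Step 4: the full-sample term.* This is a standard hypercube argument. Let $\nu$ be uniform on $[k]$ and $\mathcal F=[-a,a]^k$, where $k=\lfloor c_1n^{p/(2+p)}\rfloor$ and $a^2=k/(40n)$. The entropy is at most $(k/p)(2a/\varepsilon)^p$, which is at most $\varepsilon^{-p}$ for small $c_1$. Fix any solver. Let $f^*$ be uniform on $\{\pm a\}^k$, and let the noise have density $\varphi(w)=\cos^2(\pi w/2)$ on $[-1,1]$.

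Since $\int((\sqrt\varphi)')^2=\pi^2/4$, the Hellinger affinity of $\varphi(\cdot-a)$ and $\varphi(\cdot+a)$ is at least $1-5a^2$. Let $\varphi_\pm$ be the joint densities of $j$ responses at one point under the two signs. By Cauchy–Schwarz, the expected posterior variance of that sign is
$$\int\frac{2\varphi_+\varphi_-}{\varphi_++\varphi_-}\ge\Big(\int\sqrt{\varphi_+\varphi_-}\Big)^2\ge1-10a^2j .$$
The expected number of responses at a fresh point, or at the point $x_i$, is at most $2n/k$. In both cases, the expected posterior variance of $f^*$ at that point is at least $a^2/2$. This proves the training bound.

For evaluation, compare two choices of $\breve f$. The first is $f^*$, which is a constant rule for each instance. The second is an independent draw from the posterior given $\mathcal D$. The pair $(\mathcal D,\breve f)$ has the same law in both cases, and so does the output $e$. The first target is zero, and the second has mean square at least $a^2$. The two risks thus sum to at least $a^2/2$. Since $a^2\asymp n^{-2/(2+p)}$, the proof is complete. ∎

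**Proof of Theorem 9.** Put $\delta=(10Q)^{-2}e^{-ma^2\ell^2}$ and $M=\lceil4m^2\log N/\delta\rceil$. Consider the sets $\{\chi\in\{\pm1\}^N:u\cdot\chi>\theta\}$, with $u$ an $m$-sparse vector and $\theta\in\mathbb R$. By Sauer's lemma, their number is at most $N^m2^{(m+1)^2}\le e^{3m^2\log N}$.

A given set of uniform measure greater than $\delta$ is missed by $M$ independent uniform points with probability at most $e^{-M\delta}$. By a union bound, there are $\chi_1,\dots,\chi_M$ that meet all such sets. Define
$$\mathcal F_0=\{0,a\chi_1,\dots,a\chi_M\},\qquad\mathcal F_\chi=\mathcal F_0\cup\{a\chi\}.$$

For a query $(\xi_j,z_j)_j$, let $u=\sum_jz_j\mathbf e_{\xi_j}$. All nonzero functions in the class have the same pointwise square. The query therefore exposes $\chi$ only if $u\cdot\chi>\max_{l\le M}u\cdot\chi_l$. This set contains no $\chi_l$, so its uniform measure is at most $\delta$.

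The set depends on at most $m$ coordinates. On those coordinates, a product law from Lemma D.1 has a density with second moment at most $(1+a^2\ell^2)^m$ under the uniform law. By Cauchy–Schwarz, the exposure probability is at most
$$\big(\delta e^{ma^2\ell^2}\big)^{1/2}=1/(10Q).$$

The entropy is zero for $\varepsilon\ge a$. For $\varepsilon<a$, it is at most $ma^2\ell^2+2\log(10Q)+C\log n$. This is at most $a^{-p}$ if
$$a=\min\big\{(2m\ell^2)^{-1/(2+p)},\ (4\log(10Q)+2C\log n)^{-1/p}\big\}.$$
Assumption 2 therefore holds with $A=1$, and Lemma D.1 finishes the proof. ∎
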